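# Efficient estimation and simultaneous confidence bands in the density ratio model for right-censored and length-biased survival data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density ratio model (DRM) allows a right-censored sample and a length-biased right-censored sample to be analyzed together when their failure time distributions differ by an exponential tilt. McVittie and Zhang (2025) introduced the maximum empirical likelihood estimator for this problem and gave a consistency theorem. In this paper, we prove that their estimator converges at the root-$n$ rate on the whole half-line, has a Gaussian limit and is semiparametrically efficient. We also prove a Wilks theorem for the tilt parameter and the validity of bootstrap simultaneous confidence bands. Our assumptions are a rank condition, moment conditions and a tail condition that is automatic under finite follow-up. The failure times, basis function and parameter space may be unbounded, and the censoring proportions are unrestricted. In an exponential example, the theorem covers exactly those tilts for which regular estimation on the half-line is possible.

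## 1 Introduction

A study that follows a population over a calendar window usually records two kinds of failure times. Subjects whose initiating event falls inside the window give right-censored (RC) data. Subjects already at risk when the window opens give, under stationary incidence, length-biased right-censored (LBRC) data. Censoring in the second group is informative, so the theory of the Kaplan–Meier estimator does not carry over. Vardi and Zhang (1992) studied the nonparametric maximum likelihood estimator (NPMLE) in the related multiplicative censoring model. Asgharian and Wolfson (2005) obtained its weak convergence and efficiency for one LBRC sample with bounded support.

Several authors have considered combined samples. Without censoring, Vardi (1982) found the limit of the NPMLE based on an unbiased and a length-biased sample, Qin (1993) proved a Wilks theorem, and Gilbert (2000) allowed unknown parameters in the bias. Ren (2008) fitted two-sample tilt models to non-informatively censored data through a weighted empirical likelihood built from the one-sample NPMLEs. Shen et al. (2012) developed full likelihood methods for the DRM when both samples are length-biased. For RC and LBRC samples with a common distribution, McVittie et al. (2024) proved weak convergence of the pooled NPMLE. McVittie and Zhang (2025) describe the assumptions of that result, which concern the censoring distributions and the cumulative hazard, as unverifiable.

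The closest work is that of McVittie and Zhang (2025), who linked the RC and LBRC samples through the DRM. Their Theorem 2.1 asserts that the maximum empirical likelihood estimator exists, is unique and is consistent. They give no rate or limit distribution, and they list uniform confidence bands for combined cohorts as an open problem.

In this paper, we supply the distribution theory and the bands for the same estimator, without trimming or smoothing. Section 2 gives the model and the main theorem. Section 3 checks the assumptions in examples, exhibits a sharp threshold, and shows that existence and uniqueness can fail at every sample size. Section 4 discusses what remains open. The proofs are in the Supplementary Materials.

## 2 Methodology

Let $F_0$ be a continuous distribution on $(0,\infty)$ with upper endpoint $\tau_0\le\infty$, and let $h:(0,\infty)\to\mathbb R^d$ be a known continuous function. The DRM specifies the second failure time distribution as
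$$dF_1(t)=\exp\{\alpha_0+\theta_0^\top h(t)\}\,dF_0(t).$$
We assume that $F_1$ has a finite mean $\mu_0$.

### 2.1 Data and Empirical Likelihood

The RC sample consists of $n_0$ independent copies of $X=\min(T,C)$ and $\delta=1(T\le C)$, where $T\sim F_0$ is independent of $C$.

The LBRC sample consists of $n_1$ independent copies of $X'=\min(T',A+C')$ and $\delta'=1(T'\le A+C')$. Here $T'$ has law $t\,dF_1(t)/\mu_0$, the truncation time $A$ is uniform on $(0,T')$ given $T'$, and $C'$ is independent of $(A,T')$. The two samples are independent, $C$ and $C'$ take values in $(0,\infty]$, and $n=n_0+n_1$.

Let $\mathcal T$ consist of the RC failure times, all the LBRC times, and the largest observation $X_{\max}$. For a distribution $F$ on $\mathcal T$, let $F^\theta$ be the distribution proportional to $e^{\theta^\top h}dF$, and let $\mu(F^\theta)$ be its mean. The empirical likelihood is
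$$L(\theta,F)=\prod_{i=1}^{n_0}F\{X_i\}^{\delta_i}F[X_i,\infty)^{1-\delta_i}\prod_{i=1}^{n_1}\frac{F^\theta\{X_i'\}^{\delta_i'}F^\theta[X_i',\infty)^{1-\delta_i'}}{\mu(F^\theta)}.$$
This is the objective of the EM algorithm of McVittie and Zhang (2025). Including $X_{\max}$ changes their support only when $L$ would otherwise vanish identically.

Let $(\hat\theta,\hat F_0)$ be any maximizer over all $\theta\in\mathbb R^d$ and all $F$, defined arbitrarily if there is none. Let $\hat F_1$ be the corresponding tilted distribution, and put $\hat\alpha=-\log\int e^{\hat\theta^\top h}d\hat F_0$.

### 2.2 Model Assumptions

Fix $t_*\in(0,\tau_0)$ with $P(C>t_*)>0$. Let $\nu$ be the sum of the law of $T'$ and the restriction of $F_0$ to $(0,t_*]$. Define
$$H(t)=|h(t)|,\qquad J(t)=\min\{e^{\theta_0^\top h(t)},1/t\}\qquad(t\le t_*),$$
$$H(t)=\max_{[t_*,t]}|h|,\qquad J(t)=\max_{[t_*,t]}e^{-\theta_0^\top h}\qquad(t>t_*).$$

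**(C1)** The components of $(1,h^\top)$ are linearly independent under the restriction of $F_0$ to $\{t:P(C>t)>0\}$.

**(C2)** All moments of $H$ under $\nu$ are finite, and $\int\{t^p+J(t)^s\}\,d\nu(t)<\infty$ for some $p,s>0$ with $3/p+1/s<1/2$.

**(C3)** Either (a) $\theta_0^\top\{h(t)-h(x)\}$ is bounded below over $t_*\le x\le t<\tau_0$, or (b) $E[\{1-F_0(C)\}^{-1/(s-1)}]<\infty$.

No condition involves $C'$. Condition (C3) holds whenever $C$ is bounded, by (a) if $\tau_0<\infty$ and by (b) otherwise. It also holds for every $C$ if the tilt is eventually nondecreasing. If $\tau_0<\infty$ and $h$ is bounded on $(0,\tau_0)$, then only (C1) is needed.

### 2.3 Two-Sample Asymptotics

**Theorem 2.1.** *Suppose that (C1)–(C3) hold and that $n_0/n\to\beta\in(0,1)$.*

*(i) With probability tending to one, $L$ has a maximizer. All maximizers agree up to $o_p(n^{-1/2})$, in $\theta$ and uniformly in $t$. If $\tau_0<\infty$, the maximizer is unique with probability tending to one.*

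*(ii) The sequence*
$$\sqrt n\,(\hat\alpha-\alpha_0,\ \hat\theta-\theta_0,\ \hat F_0-F_0,\ \hat F_1-F_1)$$
*converges weakly in $\mathbb R^{1+d}\times\ell^\infty(0,\infty)^2$ to a tight centered Gaussian element. The estimator is regular and semiparametrically efficient. The limiting covariance $\Sigma$ of the $\theta$-component is positive definite.*

*(iii) We have $2\{\log L(\hat\theta,\hat F_0)-\max_F\log L(\theta_0,F)\}\to\chi^2_d$ in distribution.*

*(iv) Resampling with replacement within each sample consistently estimates the limit law in (ii). In particular, let $k\in\{0,1\}$ and $a\in(0,1)$, and let $c_n$ be the bootstrap $(1-a)$-quantile of $\sup_t|\hat F_k^*(t)-\hat F_k(t)|$. Then*
$$P\{|\hat F_k(t)-F_k(t)|\le c_n\text{ for all }t>0\}\to1-a.$$

The proof has three steps. First, an exact decomposition of the log-likelihood gives a rate for all near-maximizers, without compactness or joint concavity. Second, a maximum principle bounds the least favorable directions pointwise, however heavy the censoring is. Third, these two bounds are used to linearize the score equations.

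We borrow the comparison with a step-function version of the true distribution from Murphy (1994). The use of least favorable directions and profile likelihood follows van der Vaart (1998, Chapter 25) and Murphy and van der Vaart (2000).

## 3 Examples

### 3.1 Gamma and Identical Distributions

The correctly specified simulations of McVittie and Zhang (2025) take $F_0$ to be gamma, with $h(t)=\log t$ or $h(t)=(t,\log t)^\top$, and with $\theta_0^\top h(t)$ equal to $\log t$ or $0$. Then $J$ is bounded, $H$ and $t$ have all moments, and (C1) and (C3a) hold. Theorem 2.1 therefore applies for every pair of censoring distributions.

When $\theta_0=0$, condition (C3a) always holds, and part (iii) gives a chi-square test of $F_0=F_1$.

The proof also allows $d=0$, in which case $\hat F_0$ is the pooled NPMLE of McVittie et al. (2024). For that estimator, parts (i), (ii) and (iv) require only $P(\delta=1)>0$ and $E(T'^p)<\infty$ for some $p>6$.

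### 3.2 Windowed Sampling

Under bounded follow-up, the tail of $F_0$ is seen only through the LBRC sample. The condition on $J$ ensures that this sample reaches far enough. In the following family it is necessary as well as sufficient.

**Proposition 3.1.** *Let $F_0$ be standard exponential, $h(t)=t$ and $\theta_0<1$, and let $C$ and $C'$ be bounded. If $\theta_0>-1$, then (C1)–(C3) hold. If $\theta_0\le-1$, then no estimator of $F_0$ is root-$n$ regular with a tight limit in $\ell^\infty(0,\infty)$.*

### 3.3 Finite-Sample Existence and Uniqueness

The existence and uniqueness assertions in Theorem 2.1 of McVittie and Zhang (2025) cannot hold for every sample.

**Proposition 3.2.** *Let $F_0=F_1$ and the laws of $C$ and $C'$ be exponential, and let $h(t)=t$. For all $n_0,n_1\ge1$, there is positive probability that $L$ has no maximizer. There is also positive probability that $\max_FL(\theta,F)$ does not depend on $\theta$.*

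## 4 Discussion

We have shown that the DRM estimator for combined RC and LBRC data is efficient, and that likelihood ratio tests and bootstrap bands based on it are asymptotically valid. Under the model, the bands remain valid beyond the end of RC follow-up, where the RC sample alone does not identify $F_0$.

Some questions remain. We do not claim that $p>6$ is necessary. Condition (C3) excludes some designs in which the tilt tends to $-\infty$ and $C$ has a heavy tail. For $\tau_0=\infty$, we prove that the maximizers are asymptotically equivalent but not that they coincide. Finally, the theorem concerns global maximizers and continuous failure times. It does not address convergence of the EM iterations or distributions with atoms.

---

# SUPPLEMENTARY MATERIALS

The index $k=0$ refers to the RC sample and $k=1$ to the LBRC sample. Functions and measures are defined on $(0,\tau_0)$. The letter $K$ denotes constants that do not depend on $n$, and "w.h.p." means with probability tending to one. We write $Y_n\preceq a_n$ if $\sup|Y_n|/a_n=O_p(n^c)$ for every $c>0$, the supremum being over any free arguments.

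To treat the bootstrap at the same time, we give observation $i$ a weight $W_i$. Either all weights equal one, or they are the resampling counts. The objects $\mathcal T$, $X_{\max}$ and $L$ refer to the weighted sample. Probabilities are taken jointly over data and weights.

## Notation and Preliminary Bounds

Put $\rho_k=n_k/n$, $q=(1,h^\top)^\top$, $r_0=1$ and $r_1=r=e^{\alpha_0+\theta_0^\top h}/\mu_0$. Let $dQ_k=r_k\,dF_0$ and $S_k(x)=Q_k[x,\infty)$, and define
$$w_0(t)=\rho_0P(C>t),\qquad dM_0(x)=\rho_0P(C\in dx),$$
$$w_1(t)=\rho_1E\min(C',t),\qquad dM_1(x)=\rho_1P(C'\le x)\,dx.$$
Thus $w_0(t)+M_0(0,t]=\rho_0$ and $w_1(t)+M_1(0,t]=\rho_1t$.

Let $\mathbb N_k$ and $\mathbb B_k$ put mass $W_i/n$ at the uncensored and censored times of sample $k$, respectively. The pair $(A,T')$ has law $1(0<a<t)\,da\,dQ_1(t)$. It follows that, in both samples, the mean measures are
$$dN_k=w_k\,dQ_k,\qquad dB_k=S_k\,dM_k.$$
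Write $\mathbb N=\mathbb N_0+\mathbb N_1$, $D=w_0+rw_1$, $dN=D\,dF_0$ and $\pi_k=w_kr_k/D$.

Set $\sigma=0$ if (C3a) holds, which we call case (a). Otherwise, in case (b), set $\sigma=1/(s-1)<1$. In both cases $\int S_0^{-\sigma}dM_0\le K$. Put $\sigma_0=\sigma$ and $\sigma_1=0$, and define
$$\lambda_0=S_0^{1+\sigma},\qquad\lambda_1(t)=P(T'>t),\qquad\Omega=\begin{cases}1+|q|+r/D&\text{on }(0,t_*],\\ \lambda_1^{-1/s}&\text{on }(t_*,\tau_0).\end{cases}$$

**Lemma S1.** *For $t>t_*$,*
$$t\le K\lambda_1^{-1/p},\quad|q|+1/r\le K\Omega,\quad S_1\ge\lambda_1^{1+1/p}/K,\quad1/K\le w_1\le D/r\le Kw_1.\tag{S1}$$
*For all $x$,*
$$\lambda_0\le K\lambda_1,\quad B_k[x,\infty)\le K\lambda_k(x),\quad\frac1D\le KS_0^{-\sigma},\quad\int_x^\infty\Big(\frac{r_k}D\Big)^2dN\le KS_k(x)^{1-\sigma_k}.\tag{S2}$$
*Moreover, $N\le K\nu$ and $N(\Omega>u)\le Ku^{-s}$.*

*Proof.* The first two bounds in (S1) follow from Markov's inequality, because $H$ and $J$ are nondecreasing beyond $t_*$. The third is Hölder's inequality applied to $\lambda_1(t)=\int_t^\infty x\,dQ_1(x)$.

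Next, $S_0(t)=\int_t^\infty(xr)^{-1}d(-\lambda_1)$. For $t>t_*$, this is at most $K\lambda_1$ in case (a), where $r\ge1/K$, and at most $K\lambda_1^{1-1/s}$ in case (b). Hence $\lambda_0\le K\lambda_1$, and $1/r\le KS_0^{-\sigma}$ beyond $t_*$. Markov's inequality gives $w_0\le KS_0^\sigma\le Kr$ there, which completes (S1).

On $(0,t_*]$ we have $w_0\ge1/K$ and, by concavity, $w_1\ge t/K$. Hence $D\ge1/K$ and $r/D\le KJ$ on that interval. These facts give the bounds on $1/D$ and $N$. They also give the bound on $N(\Omega>u)$, since $\lambda_1(T')$ is uniform.

The last integral in (S2) equals $\int_x^\infty(r_k/D)\,dQ_k$. It is bounded as claimed by the estimates on $r_k/D$, using $\int J^2d\nu<\infty$ near zero. Finally, $X'\le T'$ gives the bound on $B_1$, and $B_0[x,\infty)\le S_0(x)^{1+\sigma}\int S_0^{-\sigma}dM_0$. ∎

Define
$$\varepsilon=n^{-1+2/p},\qquad G=n^{1/s}\log n,\qquad\Gamma=\{\Omega\le G\}.$$
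Choose $b_k$ with $\lambda_k(b_k)=\varepsilon$, and let $I_k=(0,b_k]$. Then $b_k\to\tau_0$, and Lemma S1 gives
$$B_k(I_k^c)\le K\varepsilon,\qquad b_1+\int_{I_k}S_k^{-\sigma_k}dM_k\le Kn^{1/p},\qquad\frac{b_1}{S_1(b_1)}\le K\varepsilon^{-1-2/p}=Kn^{1-4/p^2}.\tag{S3}$$

Let $\mathcal T^\circ$ consist of the failure times and the points of $\mathcal T$ beyond $t_*$. For $x>t_*$, the expected number of observations in $[x,\infty)$ is at most $Kn\lambda_1(x)$. Hence $1/\lambda_1(X_{\max})=O_p(n)$. With (C2) and $N\le K\nu$, this yields
$$\max_{\mathcal T^\circ}|q|\preceq1,\qquad X_{\max}\preceq n^{1/p},\qquad X_{\max}\in\mathcal T^\circ\subset\Gamma\ \text{ w.h.p.}\tag{S4}$$

Let $\omega_0=1$ in case (a) and $\omega_0=G$ in case (b), so that $\omega_0\preceq n^{\sigma/(1+\sigma)}$. Let $\omega_1(x)=1$ for $x>t_*$ and $\omega_1(x)=G$ otherwise. We always have $r_k/D\le K\Omega$, and $r_k/D\le K$ on $[x,\infty)$ when $\omega_k(x)=1$. Also $\int_{\Gamma^c}\Omega^jdN\le KG^j/n$ for $j=1,2$. Therefore
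$$\sup_{\Gamma\cap[x,\infty)}r_k/D\le K\omega_k(x),\qquad\int_{[x,\infty)\setminus\Gamma}\Omega\,dQ_k\le KG\omega_k(x)/n.\tag{S5}$$

The next lemma adapts the entropy bound for monotone processes (Pollard, 1990).

**Lemma S2.** *Let $\mathbb U$ be one of the measures $\mathbb N_k,\mathbb B_k$, with mean $U$. Let $\mathcal G$ be generated by the weights, the indicators, and all observed times of the opposite censoring status. Let $(f_z)_{z\in[0,\infty]}$ be a $\mathcal G$-measurable family, right-continuous in $z$. Suppose that $\sup_z|f_z|\le\Delta\le\Psi$, and that $z\mapsto f_z(x)$ has total variation at most $\Psi(x)$. Then*
$$E\Big[\sup_z|(\mathbb U-U)f_z|^2\,\Big|\,\mathcal G\Big]\le\eta_nn^{-1}\|\Delta\|_{L^2(U)}\|\Psi\|_{L^2(U)},$$
*where $\eta_n$ does not depend on the family and $E\eta_n\le K$.*

*Proof.* We may assume $U\ne0$. Let $a$ be the ratio of the total masses of $\mathbb U$ and $U$. Since $E(a-1)^2\le K/n$, the term $(a-1)Uf_z$ satisfies the bound. Given $\mathcal G$, the times counted by $\mathbb U$ are independent with law proportional to $U$. We may therefore symmetrize $(\mathbb U-aU)f_z$.

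Let $\|\cdot\|$ be the $L^2$ norm of any finitely supported measure. Then $\|f_z-f_{z'}\|^2$ is at most the integral of $2\Psi$ times the variation of $f$ over $[z,z']$. This bound is additive over adjacent intervals. The family is thus covered by
$$1+2\|\Psi\|^2/u^2\tag{S6}$$
balls of radius $u$, and its entropy integral up to $\|\Delta\|$ is at most $K(\|\Delta\|\|\Psi\|)^{1/2}$.

Apply this to the measure with masses $W_i^2$ at the times counted by $\mathbb U$. Dudley's inequality (VW, Section 2.2) and the Cauchy–Schwarz inequality bound the conditional second moment by $Kn^{-2}\sum W_i^2\,\|\Delta\|_{L^2(U)}\|\Psi\|_{L^2(U)}$. Finally, $E\sum W_i^2\le2n$. ∎

Define $d\tilde Q_k=(r_k/D)\,d\mathbb N$, which has mean $Q_k$, and $\tilde S_k(x)=\tilde Q_k[x,\infty)$. Put
$$Z_k(t)=\int_{(0,t\wedge b_k]}\frac{d(\mathbb B_k-B_k)}{S_k},\qquad\check Z_k(t)=\sup_{x\le t}|Z_k(x)|.$$

**Lemma S3.** *There is $\kappa>0$ such that, uniformly on $I_k$,*
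$$(\tilde S_k-S_k)^2\preceq n^{-1}S_k^{1-\sigma_k}\le Kn^{-\kappa}S_k^2,\qquad\int_{[x,\infty)}(r_k/D)^2d\mathbb N\preceq S_k(x)^{1-\sigma_k}.\tag{S7}$$
*Furthermore,*
$$\omega_0\sup\check Z_0\preceq n^{-\kappa},\qquad\sup\check Z_1/w_1=o_p(1),\tag{S8}$$
$$\int\{(\check Z_0/D)^2+\pi_1(\check Z_1/w_1)^2\}\,d(\mathbb N+N)\preceq\varepsilon.\tag{S9}$$

*Proof.* Divide $I_k$ into $O(\log n)$ intervals on which $S_k$ varies by at most a factor of two. On each interval, apply Lemma S2, Markov's inequality and (S2). With (S3) and the definition of $b_0$, this gives (S7).

The same argument, with envelope $1_{(0,t]}/S_k$ and intervals that are dyadic in the right-hand sides below, gives
$$\check Z_0(t)^2\preceq\frac{S_0(t\wedge b_0)^{\sigma-1}}n,\qquad\check Z_1(t)^2\preceq\frac{t\wedge b_1}{nS_1(t\wedge b_1)}.$$
For the second bound, only $t\ge n^{-2}$ needs to be divided. Indeed, $\mathbb B_1(0,n^{-2}]=0$ w.h.p., and then $\check Z_1(t)\le t$ for smaller $t$.

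It follows that $\omega_0\sup\check Z_0\preceq(n\varepsilon)^{-(1-\sigma)/(2+2\sigma)}$ and $\sup\check Z_1\preceq n^{-2/p^2}$. To finish (S8), we must consider $t$ near zero. Daniels' inequality states that $P(\sup\mathbb F/F>u)\le1/u$ for an empirical distribution function $\mathbb F$ drawn from any $F$ (Shorack and Wellner, 1986, Chapter 9). Applied once, or twice for the bootstrap, it gives
$$\sup_{t\le t'}\check Z_1(t)/w_1(t)\le O_p(1)\,P(C'\le t')\qquad(t'\le t_*),$$
with a factor $O_p(1)$ that does not depend on $t'$. Let $t'\downarrow0$.

For (S9), insert the bounds on $\check Z_k$ and apply Markov's inequality. Use $1/D\le KS_0^{-\sigma}$, $(t\wedge b_1)/w_1\le Kn^{1/p}$, and
$$\int S_k(t\wedge b_k)^{\sigma_k-1}S_k(t)^{-\sigma_k}dQ_k(t)=O(\log n).$$
The resulting bound is $n^{-1+1/p}\le\varepsilon$. ∎

## Rate of Convergence

A *candidate* is a pair $(\xi,F)$, where $\xi\in\mathbb R^{1+d}$ and $F$ is a finite measure on $\mathcal T$. Put $\bar Q_0=F$, $d\bar Q_1=e^{\xi^\top q}r\,dF$ and $\bar S_k(x)=\bar Q_k[x,\infty)$. We use the usual Poisson form of the log-likelihood,
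$$\ell(\xi,F)=\sum_k\Big\{\int\log\bar Q_k\{t\}\,d\mathbb N_k+\int\log\bar S_k\,d\mathbb B_k-\int w_k\,d\bar Q_k-\int\bar S_k\,dM_k\Big\}.$$

The subtracted terms sum to $\rho_0\int d\bar Q_0+\rho_1\int t\,d\bar Q_1$. The two measures can be rescaled separately, and the best scaling makes both of these integrals equal to one. We call such a candidate *normalized*. Normalized candidates correspond one-to-one to pairs $(\theta,F)$, with $\xi=(\xi_{\rm int},\theta-\theta_0)$, and they satisfy $\ell=n^{-1}\log L-1$.

For a direction $\mathbf g=(g,\gamma)$, write $g_0=g$ and $g_1=g+\gamma^\top q$. The derivative of $\ell(\xi+a\gamma,e^{ag}F)$ at $a=0$ is
$$\dot\ell(\mathbf g)=\sum_k\int g_k\,(d\mathbb N_k-\bar w_k\,d\bar Q_k),\qquad\bar w_k(t)=w_k(t)-\int_{(0,t]}\Big(\frac{d\mathbb B_k}{\bar S_k}-dM_k\Big).\tag{S10}$$

Let $F^+$ be $\tilde Q_0$ plus an atom at $X_{\max}$ of mass $n^{-2}/\{1+(1+X_{\max})r(X_{\max})\}$. Let $\mathcal M$ be the set of normalized candidates with $\ell\ge\ell(0,F^+)-\varepsilon$. It is nonempty, since it contains the normalization of $(0,F^+)$.

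A member of $\mathcal M$ is *profiled* if its $F$ maximizes $L(\theta,\cdot)$. It then maximizes $\ell$ over $(\xi_{\rm int},F)$, so (S10) gives
$$\bar D\,dF=d\mathbb N,\qquad\bar D=\bar w_0+e^{\xi^\top q}r\bar w_1.\tag{S11}$$

At the failure times, let $u_k=d\bar Q_k/d\tilde Q_k$, so that $u_1=u_0e^{\xi^\top q}$. A superscript $\perp$ denotes restriction of a measure to the other points of $\mathcal T$. Put $v_k=\bar S_k/S_k$ and $\Phi(u)=u-1-\log u$, and define
$$\mathcal J=\sum_k\int\Phi(u_k)\pi_k\,d\mathbb N,\qquad\mathcal E=\mathcal J+\sum_k\Big\{\int w_k\,d\bar Q_k^\perp+\int_{I_k}\Phi(v_k)\,d\mathbb B_k+\int_{I_k^c}\bar S_k\,dM_k\Big\}.$$

**Lemma S4.** *Uniformly on $\mathcal M$,*
$$\mathcal E+|\xi|^2+\int\Phi(u_k)\,d\mathbb N+\int\check Z_k\,d|\bar Q_k-\tilde Q_k|\preceq\varepsilon.\tag{S12}$$
*W.h.p., every profiled candidate is supported on $\mathcal T^\circ$. Uniformly over these candidates and $x\in I_k$,*
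$$\int|D\,dF-d\mathbb N|\preceq\varepsilon^{1/2},\qquad|\bar Q_k-\tilde Q_k|[x,\infty)\preceq\{\varepsilon S_k(x)^{1-\sigma_k}\}^{1/2}+\varepsilon\omega_k(x).\tag{S13}$$

*Proof.* We use the elementary inequalities
$$y|u-1|\le a\Phi(u)+y^2/a\quad(0\le y\le a/2),\qquad|u-1|\le K\{\Phi(u)^{1/2}+\Phi(u)\}.\tag{S14}$$

*Step 1: coercivity.* By (C1), there is a compact $\mathcal K\subset(0,\tau_0)$ such that the eigenvalues of $\int_{\mathcal K}qq^\top\pi_0\pi_1\,dN$ are bounded away from zero. The same holds w.h.p. with $\mathbb N$ in place of $N$.

We have $\Phi(e^x)\ge\min(|x|,x^2)/K$, and one of the $|\log u_k|$ is at least $|\xi^\top q|/2$. Since $q$ is bounded on $\mathcal K$, it follows that on $\mathcal K$
$$\Phi(u_0)+\Phi(u_1)\ge K^{-1}\min(|\xi|,|\xi|^2)\,(\xi^\top q)^2/|\xi|^2.$$
Also $\Phi(ue^x)=\Phi(u)+(u-1)(e^x-1)+\Phi(e^x)\le K\{\Phi(u)+x^2\}$ for $|x|\le1$, and $\int|q|^2d\mathbb N\le K$ w.h.p. Hence w.h.p., for all $\xi$ and all positive $u_0$,
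$$\mathcal J\ge\frac{\min(|\xi|,|\xi|^2)}K,\qquad\text{and}\qquad\sum_k\int\Phi(u_k)\,d\mathbb N\le K\mathcal J\ \text{ if }\ |\xi|\max_{\mathcal T^\circ}|q|\le1.\tag{S15}$$

*Step 2: an exact decomposition.* Substitute $\log u=u-1-\Phi(u)$ for $u_k$, and for $v_k$ on $I_k$. Fubini's theorem gives $\int_{I_k}(v_k\,d\mathbb B_k-\bar S_k\,dM_k)=\int Z_k\,d\bar Q_k$. We obtain
$$\ell=\ell^\circ-\mathcal E+\xi^\top\zeta+\sum_k\int Z_k\,d(\bar Q_k-\tilde Q_k)+\sum_k\int_{I_k^c}\log\bar S_k\,d\mathbb B_k.\tag{S16}$$
Here $\ell^\circ$ does not depend on the candidate, and $\zeta=\int q\,(d\mathbb N_1-\pi_1d\mathbb N)=O_p(n^{-1/2})$.

Consider the candidate $(0,F^+)$. The terms of $\mathcal E$ involving $u_k$ and $\bar Q_k^\perp$ total at most $n^{-2}$. By (S7) and (S3),
$$\int_{I_k}\Phi(v_k)\,d\mathbb B_k\preceq n^{-1}\int_{I_k}S_k^{-1-\sigma_k}d\mathbb B_k\preceq\varepsilon.$$
The remaining terms of $\mathcal E$ have mean $O(\varepsilon)$, and the terms involving $Z_k$ are $o_p(n^{-2})$. By (S4), the added atom ensures that $|\log\bar S_k|\preceq1$ at every observation. Thus $|\ell(0,F^+)-\ell^\circ|\preceq\varepsilon$.

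A normalized candidate has $\bar S_0\le1$ and $\bar S_1(x)\le1/x$. Therefore (S16) gives, throughout $\mathcal M$,
$$\mathcal E\le\xi^\top\zeta+\sum_k\int\check Z_k\,d|\bar Q_k-\tilde Q_k|+R_n,\qquad R_n\preceq\varepsilon.\tag{S17}$$

*Step 3: absorption.* By (S15), $\xi^\top\zeta\le\mathcal E/4+K|\zeta|^2$ w.h.p. By (S8) and (S14), w.h.p.,
$$\int\check Z_1\,d|\bar Q_1-\tilde Q_1|\le\mathcal E/4+4\int\pi_1(\check Z_1/w_1)^2d\mathbb N.$$
The term with $k=0$ is at most $\{1+\tilde Q_0(0,\infty)\}\sup\check Z_0\preceq n^{-\kappa}$. So (S17), (S9) and (S15) show that $|\xi|$ tends to zero at a polynomial rate, uniformly on $\mathcal M$. By (S4), $|\xi|\max_{\mathcal T^\circ}|q|=o_p(1)$.

We can now improve the bound for $k=0$. By (S5) and (S8), $\check Z_0/D=o_p(1)$ uniformly on $\mathcal T^\circ$. At the failure times, use (S14) and the second part of (S15). At the other points beyond $t_*$, use $D\,dF\le K\sum_kw_k\,d\bar Q_k$. At the remaining points, use $w_0\ge1/K$. This gives, w.h.p.,
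$$\int\check Z_0\,d|\bar Q_0-\tilde Q_0|\le\mathcal E/4+K\int(\check Z_0/D)^2d\mathbb N.$$
Now (S17), (S9) and (S15) prove (S12).

*Step 4: the support.* By (S14), the Cauchy–Schwarz inequality, (S5) and (S7), the second bound in (S13) holds for $\int_{[x,\infty)}|u_k-1|\,d\tilde Q_k$. Since $G\varepsilon$ tends to zero at a polynomial rate, $v_k\ge1-o_p(1)$ on $(0,t_*]$. For $t\le b_k$,
$$\bar w_k(t)=w_k(t)-Z_k(t)-\int_{(0,t]}(1/v_k-1)\,d\mathbb B_k/S_k.\tag{S18}$$
On $(0,t_*]$ we have $Z_k=o_p(1)w_k$ and $\int_{(0,t]}d\mathbb B_k/S_k=M_k(0,t]+Z_k(t)\le Kw_k(t)$ w.h.p. Hence both $\bar w_k$ are positive there. By (S11), a profiled candidate has $F^\perp(0,t_*]=0$.

For such a candidate, $\int D\,dF^\perp\le K\mathcal E$. With (S5), (S12) and (S14), this proves (S13). ∎

## Least Favorable Directions

For $\mathbf g\in L^2(N)\times\mathbb R^{1+d}$, put $m_k(x)=S_k(x)^{-1}\int_x^\infty g_k\,dQ_k$. By (S2), $|S_km_k|\le K\|\mathbf g\|$. Define
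$$\mathcal I_n(\mathbf g,\mathbf g')=\sum_k\Big\{\int g_kg_k'\,dN_k+\int_{I_k}m_km_k'\,dB_k\Big\}.$$
Let $\mathcal I$ be the same form with $\rho_0=\beta$ and with $I_k$ replaced by $(0,\tau_0)$.

We have $\pi_0g_0^2+\pi_1g_1^2\ge\pi_0\pi_1(\gamma^\top q)^2$ and $g^2\le2(\pi_0g_0^2+\pi_1g_1^2)+2(\gamma^\top q)^2$. By (C1), both quadratic forms are therefore at least $\|\mathbf g\|^2/K$.

Let $e\in\mathbb R^{1+d}$ with $|e|\le1$, and let $\phi_0,\phi_1$ be functions bounded by one. The Riesz theorem gives a unique $\mathbf g$, with $\|\mathbf g\|\le K$, such that
$$\mathcal I_n(\mathbf g,\mathbf g')=e^\top\gamma'+\sum_k\int\phi_kg_k'\,dQ_k\quad\text{for all }\mathbf g'.\tag{S19}$$
Put $y_k(t)=\int_{(0,t\wedge b_k]}m_k\,dM_k$ and $f_k=w_kg_k+y_k$. By Fubini's theorem, (S19) says that
$$(f_0-\phi_0)+r(f_1-\phi_1)=0,\qquad\int q(f_1-\phi_1)\,dQ_1=e.\tag{S20}$$
We solve the first equation for $g(t)$ to define $g$ at every $t$. All these quantities are then linear in $(e,\phi_0,\phi_1)$ at every point.

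By a *target* we mean a triple of one of two kinds:

- $e$ is a coordinate vector and $\phi_0=\phi_1=0$;
- $e=0$, one $\phi_k$ equals $1_{(0,z]}$ with $z\in[0,\infty]$, and the other vanishes.

**Lemma S5.** *Uniformly in $n$ and in $(e,\phi_0,\phi_1)$,*
$$|g_k|\le K\Omega,\qquad|y_0|\le KD\Omega,\qquad|m_k|\le K\lambda_k^{-1/s}.\tag{S21}$$
*For targets, the same bounds hold for the total variations in $z$. Moreover, $(\gamma,g_k,m_k)$ converges at each point, uniformly over targets. The limit $\mathbf g^\infty$ is the unique solution of (S19) with $\mathcal I$ in place of $\mathcal I_n$, among directions of finite $\mathcal I$-norm.*

*Proof.* For fixed $x_1<\tau_0$, the bound $\|\mathbf g\|\le K$ gives $|m_k|+|y_k|\le K(x_1)$ on $(0,x_1]$. With (S20), this proves (S21) on $(0,t_*]$.

*An averaging bound.* Let $x>t_*$. Consider a measure on $(x,\tau_0)$ whose density with respect to the law of $T'$ is within constant factors of a nonincreasing function. Since $\Omega$ is nondecreasing there, Chebyshev's association inequality bounds the average of $\Omega$ under this measure by
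$$KE\{\Omega(T')\mid T'>x\}\le K\Omega(x).\tag{S22}$$
This applies to $Q_1$. By (S1), it also applies to $1_{(x,x')}(r/D)\,dQ_1$, and in case (a) it applies to $Q_0$. In case (b), $\Omega\le KS_0^{-\sigma}$, so the $Q_0$-average is at most $KS_0(x)^{-\sigma}$.

*The maximum principle.* Rewrite (S20) as
$$g_1=(r/D)(\chi-y_1),\qquad\chi=\phi_1+(\phi_0-y_0+w_0\gamma^\top q)/r.$$
Let $\varrho=\sup_{t>t_*}|y_0|/(r\Omega)$. This is finite, because $y_0$ is constant beyond $b_0$ and $r\Omega\ge1/K$. By (S1), $|\chi|\le K(1+\varrho)\Omega$ beyond $t_*$.

Suppose that $x>t_*$ and $m_1(x)>0$. Let $x'$ be the next zero of the continuous function $S_1m_1$, or $\tau_0$ if there is none. Then $y_1$ is nondecreasing on $(x,x')$, so
$$0<S_1(x)m_1(x)=\int_x^{x'}g_1\,dQ_1\le\int_x^{x'}\{\chi-y_1(x)\}\frac rD\,dQ_1.$$
By (S22), $y_1(x)\le K(1+\varrho)\Omega(x)$. The continuous function $y_1$ can increase only where $m_1>0$, and $|y_1(t_*)|\le K$. The same bound therefore holds at every $x>t_*$. Repeating the argument for $-y_1$, we obtain
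$$|g_k|\le K(1+\varrho)\Omega\quad\text{beyond }t_*.$$

*Bounding $\varrho$.* The averaging bound shows that, beyond $t_*$, $|m_0|$ is at most $K(1+\varrho)\Omega$ in case (a) and $K(1+\varrho)S_0^{-\sigma}$ in case (b). Split the integral defining $y_0$ at $x_1>t_*$. Use $r\ge1/K$ in case (a) and $r\Omega\ge1/K$ in case (b). In both cases,
$$\varrho\le K(x_1)+K(1+\varrho)\int_{(x_1,\tau_0)}S_0^{-\sigma}dM_0,$$
where the second constant does not depend on $x_1$. For $x_1$ close to $\tau_0$, the coefficient of $\varrho$ on the right is below $1/2$. Hence $\varrho\le K$, and (S21) follows.

To bound the variations, apply (S21) to functions $\phi_k$ that equal $\pm1$ on the intervals of a partition.

*The limit.* Fix a target. Along a weakly convergent subsequence of the solutions, $\gamma$ and each $m_k(x)$ converge. So do $y_k(x)$, by bounded convergence, and $g(x)$, by (S20). Lemma S1 gives $\Omega\in L^2(N)$ and $\lambda_k^{-1/s}\in L^2(B_k)$. By dominated convergence, the limit has finite $\mathcal I$-norm and solves the limiting equation. That solution is unique by coercivity, so the whole sequence converges.

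The solutions at $z<z'$ differ in squared norm by at most $K\int_z^{z'}(r_k/D)^2dN$. Hence $\gamma$, $m_k(x)$ and $y_k(x)$ are equicontinuous on $z\in[0,\infty]$, and they converge uniformly in $z$. By (S20), so does $g(x)$. ∎

## Expansion of the Score

For each target, define
$$\mathbb G_n=\sqrt n\sum_k\{(\mathbb N_k-N_k)g_k^\infty+(\mathbb B_k-B_k)m_k^\infty\}.$$

**Lemma S6.** *Uniformly over profiled candidates and targets, the solution $\mathbf g$ of (S19) satisfies*
$$\dot\ell(\mathbf g)=n^{-1/2}\mathbb G_n-e^\top\xi-\sum_k\int\phi_k\,d(\bar Q_k-Q_k)+o_p(n^{-1/2}).$$

*Proof.* Let $\bar m_k(x)$ be the $\bar Q_k$-average of $g_k$ over $[x,\infty)$, taken to be zero if $\bar S_k(x)=0$. Put
$$Y_k(x)=(\bar m_k-m_k)(x)\bar S_k(x)=\int_{[x,\infty)}\{g_k(t)-m_k(x)\}\,d(\bar Q_k-Q_k)(t).$$
Rearranging (S10) gives
$$\dot\ell(\mathbf g)=\sum_k\Big\{\int g_k\,d\mathbb N_k+\int_{I_k}m_k\,d\mathbb B_k-\int f_k\,d\bar Q_k+R_{k1}+R_{k2}+R_{k3}\Big\},\tag{S23}$$
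where
$$R_{k1}=\int_{I_k^c}\bar m_k\,(d\mathbb B_k-\bar S_k\,dM_k),\quad R_{k2}=\int_{I_k}(\bar m_k-m_k)(1-v_k)\,d\mathbb B_k,\quad R_{k3}=\int_{I_k}Y_k\,dZ_k.$$
We show that each remainder is $\preceq Gn^{1/p}\varepsilon$. This is $o_p(n^{-1/2})$, because $3/p+1/s<1/2$.

By (S4), Lemma S4 and (S21), w.h.p. $|\bar m_k|\le KG$ everywhere. Also $|m_k|\le KG$ on $I_k$. Hence $R_{k1}\preceq G\varepsilon$ by (S3) and (S12).

For the other two terms, write $\bar Q_k-Q_k=\Lambda'+\Lambda''$, where
$$\Lambda'=\bar Q_k-\tilde Q_k-1_{\Gamma^c}Q_k,\qquad\Lambda''=1_\Gamma(r_k/D)(\mathbb N-N).$$
This identity holds w.h.p. by (S4). Split $Y_k=Y'+Y''$ accordingly.

*The term $R_{k2}$.* By (S5) and (S13), $Y'\preceq G\{(\varepsilon S_k^{1-\sigma_k})^{1/2}+\varepsilon\omega_k\}$ on $I_k$. Furthermore,
$$\varepsilon\int_{I_0}\frac{\omega_0^2}{S_0}dM_0\preceq(n\varepsilon)^{2\sigma/(1+\sigma)}\le n^{2/p},\qquad\varepsilon\int_{I_1}\frac{\omega_1^2}{S_1}dM_1\le K\varepsilon\Big\{G^2+\frac{b_1}{S_1(b_1)}\Big\}\le Kn^{2/p}.$$
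For $Y''$, apply Lemma S2 at each $x$, conditionally on the censored times. By (S2), the conditional mean of the supremum of $Y''(x)^2$ over targets is at most $K\eta_nG^2S_k(x)^{1-\sigma_k}/n$. Integrating these bounds and using (S3), we find
$$\int_{I_k}(Y_k/S_k)^2d\mathbb B_k\preceq G^2n^{2/p}\varepsilon.$$

Where $|v_k-1|\le1/2$, we have $|\bar m_k-m_k|\le2|Y_k|/S_k$ and $(v_k-1)^2\le K\Phi(v_k)$. Elsewhere, $|v_k-1|\le K\Phi(v_k)$. The Cauchy–Schwarz inequality and (S12) give $R_{k2}\preceq Gn^{1/p}\varepsilon$.

*The term $R_{k3}$.* We have $dm_k=(m_k-g_k)\,dQ_k/S_k$. Also $\Omega\le KG$ on $(t_*,b_k]$ and $\int\Omega\,dQ_k\le K$. So the variation of $m_k$ on $I_k$ is at most $KG\log n$. Fubini's theorem and integration by parts give
$$\Big|\int_{I_k}Y'dZ_k\Big|=\Big|\int\Big\{g_k(t)Z_k(t)-\int_{(0,t]}m_k\,dZ_k\Big\}d\Lambda'(t)\Big|\le K\int(\Omega+G\log n)\check Z_k\,d|\Lambda'|.$$
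The part over $\Gamma$ is $\preceq G\varepsilon$ by (S12). The part over $\Gamma^c$ is $\preceq G/n$. For $k=0$ this follows from (S5) and (S8). For $k=1$ it follows from $\check Z_1r/D\le\check Z_1/w_1$ and $\int_{\Gamma^c}\Omega\,dN\le KG/n$.

Next,
$$\int_{I_k}Y''dZ_k=\int_\Gamma g_kZ_k\frac{r_k}D\,d(\mathbb N-N)-\int_{I_k}\frac{m_k(x)\Lambda''[x,\infty)}{S_k(x)}\,d(\mathbb B_k-B_k)(x).$$
The function $Z_k$ depends only on the censored observations, and $\Lambda''$ only on the uncensored ones. Lemma S2 thus applies to both integrals. By (S9), the first is $\preceq n^{-1/2}G\varepsilon^{1/2}$. The second has the same bound, because (S2) and (S3) give
$$E\int_{I_k}\frac{\Lambda''[x,\infty)^2}{S_k(x)}\,dM_k(x)\le Kn^{-1+1/p}.$$
Hence $R_{k3}\preceq G\varepsilon$.

*The main term.* Put $j=(\phi_0-f_0)/D$. Both $|j|$ and its variation in $z$ are at most $K\Omega$, and (S20) gives $e=\int qj\,dN$. By (S20) again,
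$$\sum_k\int(f_k-\phi_k)\,d\bar Q_k-e^\top\xi=\int j(e^{\xi^\top q}-1)(D\,dF-d\mathbb N)+\int j\,\Phi(e^{\xi^\top q})\,d\mathbb N+\xi^\top\!\int qj\,d(\mathbb N-N).$$
The first two terms are $\preceq G\varepsilon$ by (S4), (S12) and (S13). So is the third, by Lemma S2, since $|q|\Omega\in L^2(N)$.

The first two integrals in (S23), summed over $k$, have mean $\sum_k\int f_k\,dQ_k=\sum_k\int\phi_k\,dQ_k$. This proves the expansion with $(g_k,m_k1_{I_k})$ in place of $(g_k^\infty,m_k^\infty)$.

Finally, apply Lemma S2 to the differences between these pairs. By Lemma S5 and dominated convergence, their envelopes $\Delta$ tend to zero in $L^2$, while their variation bounds $\Psi$ stay bounded in $L^2$. The replacement therefore costs $o_p(n^{-1/2})$. ∎

## Proof of Theorem 2.1

*Existence and linearity.* By Lemma S4, w.h.p. $|\theta-\theta_0|\le1$ throughout $\mathcal M$. The supremum of the continuous function $L$ is then a supremum over a compact set, so it is attained. Every maximizer is profiled and has $\dot\ell=0$. Lemma S6 gives
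$$\sqrt n\Big\{e^\top\xi+\sum_k\int\phi_k\,d(\bar Q_k-Q_k)\Big\}=\mathbb G_n+o_p(1),\tag{S24}$$
uniformly over maximizers and targets. This proves the first two assertions of (i).

*Weak convergence.* A suitably measurable class with a square-integrable envelope and a finite uniform entropy integral is Donsker (VW, Theorem 2.5.2). By (S6) and Lemma S5, this applies in each sample to the functions defining $\mathbb G_n$. Hence $\sqrt n(\xi,\bar Q_0-Q_0,\bar Q_1-Q_1)$ has a tight Gaussian limit. At a maximizer,
$$\hat F_1(t)=\frac{\bar Q_1(0,t]}{\bar Q_1(0,\infty)},\qquad\hat\alpha-\alpha_0=\xi_{\rm int}-\log\frac{\bar Q_1(0,\infty)}{Q_1(0,\infty)}.$$
The delta method gives the convergence in (ii).

*Efficiency.* Call a direction $\mathbf g'$ centered if $Eg_0'(T)=Eg_1'(T')=0$. Since $q$ contains a constant, $g_0'$ and $g_1'$ can be centered separately. For a centered direction with $g'$ bounded, consider the submodel
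$$\theta_a=\theta_0+a\gamma'_\theta,\qquad dF_{0,a}\propto e^{ag'}1(|q|\le|a|^{-1/2})\,dF_0,$$
where $\gamma'_\theta$ is $\gamma'$ without its intercept.

By (C2), Lemma S1 and the Cauchy–Schwarz inequality, $q$ has all moments under $Q_0$, $Q_1$ and the law of $T'$. The laws of $T$ and $T'$ are therefore differentiable in quadratic mean, with scores $g_0'$ and $g_1'$. The observed-data score in sample $k$ is the conditional expectation of this score. It equals $g_k'$ at a failure time and $m_k'$ at a censored time.

Along this submodel, the derivative of $e^\top\xi+\sum_k\int\phi_k\,dQ_k$ is the right side of (S19). It thus equals $\mathcal I(\mathbf g^\infty,\mathbf g')$, which is the limiting covariance of $\mathbb G_n$ with the score. Le Cam's third lemma gives regularity.

Now truncate $g^\infty$ at increasing levels and center the resulting directions. By (S21), the averaging bound and dominated convergence, their scores converge in $L^2$ to the influence function in (S24). This influence function therefore lies in the closed tangent space and is the efficient one. The limit law is thus the Gaussian factor in the convolution theorem (VW, Theorem 3.11.2). The delta method preserves both properties.

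For the targets corresponding to coordinates of $\theta$, test the limiting equation against directions with constant $g_0'$ and $g_1'$. This shows that their influence functions already have mean zero in each sample. So $\Sigma$ is the $\mathcal I$-Gram matrix of their solutions $\mathbf g^\infty$, and its columns are the vectors $\gamma^\infty_\theta$. It is positive definite because the coordinates of $\gamma'_\theta$ are linearly independent functionals. This proves (ii).

*The likelihood ratio.* Put $\mathrm{pl}(\theta)=\max_F\log L(\theta,F)$. The Hessian of $\log L(\cdot,\hat F_0)$ is a signed sum of at most $2n$ covariance matrices of $h$ under distributions on $\mathcal T^\circ$. It is therefore $\preceq n$. The gradient vanishes at $\hat\theta$, so
$$0\le\mathrm{pl}(\hat\theta)-\mathrm{pl}(\theta)\le\log L(\hat\theta,\hat F_0)-\log L(\theta,\hat F_0)\preceq1$$
on the segment from $\theta_0$ to $\hat\theta$. Since $n\varepsilon=n^{2/p}$, w.h.p. every constrained maximizer along this segment belongs to $\mathcal M$.

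At such a maximizer, $\dot\ell(\mathbf g)=n^{-1}\gamma_\theta^\top\nabla_\theta\log L$. The vectors $\gamma_\theta$ for the coordinates of $\theta$ converge to the columns of $\Sigma$. Lemma S6 and (S24) therefore give
$$\nabla_\theta\log L=n\Sigma^{-1}(\hat\theta-\theta)+o_p(\sqrt n),$$
uniformly on the segment.

The function $\mathrm{pl}$ is Lipschitz, because $|\nabla_\theta\log L|\le2n\max_{\mathcal T}|h|$ whenever $L>0$. Where $\mathrm{pl}$ is differentiable along the segment, its derivative equals that of $\log L(\cdot,F)$ at a maximizing $F$, since that function touches it from below. Integration yields
$$2\{\mathrm{pl}(\hat\theta)-\mathrm{pl}(\theta_0)\}=n(\hat\theta-\theta_0)^\top\Sigma^{-1}(\hat\theta-\theta_0)+o_p(1).$$
This proves (iii).

*The bootstrap.* Expansion (S24) holds for both choices of weights. Subtracting the two versions expresses the bootstrap error as the bootstrap empirical process of the influence functions, plus $o_p(1)$. By Markov's inequality, this remainder is also negligible conditionally on the data, in probability. The bootstrap empirical process of a Donsker class converges conditionally, in probability, to the limit of the original process (VW, Theorem 3.6.1). Applying this in each sample, followed by the delta method, proves the first assertion of (iv).

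The limit for $\hat F_k$ is nondegenerate, because $F_k(t)$ has a nonzero derivative along some submodel when $0<F_k(t)<1$. The supremum norm of a nondegenerate tight centered Gaussian element has a continuous distribution function (Tsirelson, 1975). The coverage statement follows.

*Uniqueness when $\tau_0<\infty$.* Here all weights equal one. On $(t_*,\tau_0)$, the functions $r$, $w_1$ and $D$ are bounded away from zero and infinity. At every maximizer, w.h.p., $\bar D\le K$ on this interval. Thus (S11) gives $\bar S_k(x)\ge\mathbb N_1[x,\infty)/K$ for $x>t_*$.

A binomial variable $V$ with parameters $(m,u)$ satisfies $E(1+V)^{-1}\le\{(m+1)u\}^{-1}$. Conditioning on each censored observation in turn, we obtain, for $x_1>t_*$,
$$E\int_{(x_1,\tau_0)}\frac{d\mathbb B_k(x)}{\mathbb N_1[x,\infty)+1/n}\le\int_{(x_1,\tau_0)}\frac{dB_k(x)}{N_1[x,\infty)}\le KM_k(x_1,\tau_0).$$
The right side tends to zero as $x_1\uparrow\tau_0$. If the random integral is below one, then $\mathbb N_1[x,\infty)\ge1/n$ at every time that it counts. Hence $\int_{(x_1,\tau_0)}d\mathbb B_k/\bar S_k$ is arbitrarily small in probability for $x_1$ near $\tau_0$.

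On $(0,x_1]$, (S7) and (S13) give $v_k\to1$ uniformly. Combining these facts with (S8), (S10) and (S18), we get
$$\sup|\bar w_0-w_0|+\sup|\bar w_1/w_1-1|=o_p(1),$$
uniformly over maximizers. By (S11), w.h.p. every maximizer is supported on the failure times. Moreover, $\bar w_k\,d\bar Q_k=\bar\pi_k\,d\mathbb N$ with $\max|\bar\pi_k-\pi_k|=o_p(1)$ and $\bar\pi_0+\bar\pi_1=1$.

Take a second maximizer, and now let $u_k$ be the ratio of its $k$th measure to $\bar Q_k$. Apply $\log x\le x-1$ to the censored terms of $\ell$, and use (S10) with $g_k=\log u_k$. The difference of the two values of $\ell$ is zero, so
$$0\le\sum_k\Big\{\int\log u_k\,d\mathbb N_k-\int(u_k-1)\bar\pi_k\,d\mathbb N\Big\}=-\sum_k\int\Phi(u_k)\bar\pi_k\,d\mathbb N.$$
Apply (S15) to these $u_k$ and to the difference of the two values of $\xi$. It shows that the right side equals $-\{1+o_p(1)\}\mathcal J$. Thus $\mathcal J=0$ w.h.p., and by (S15) the two maximizers coincide. ∎

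## Proof of Proposition 3.1

The variable $T'$ is gamma with shape $2$ and rate $1-\theta_0$. If $\theta_0>-1$, choose $s>2$ with $-s\theta_0<1-\theta_0$, and then take $p$ large. This gives (C2). Conditions (C1) and (C3b) are immediate.

Now let $\theta_0\le-1$, and let $c$ be a bound for $C$ and $C'$. Then $\int_c^\infty dF_0/r=\infty$. Given $V>0$, choose $c<t<t'$ with
$$\int_c^tdF_0/r=\int_t^{t'}dF_0/r=V,$$
and set $g=(1_{(c,t]}-1_{(t,t']})/r$. This function is bounded and has $F_0$-mean zero.

Perturb $F_0$ in the direction $g$, keeping $\theta$ fixed. The derivative of $F_0(t)$ is $V$. The RC score vanishes, because $g=m_0=0$ on $(0,c]$.

For the LBRC sample, $w_1\le c$ and $dB_1\le S_1\,dx=dQ_1/(1-\theta_0)$. Hardy's inequality gives $\int m_1^2\,dQ_1\le4\int g^2dQ_1=8V$. The Fisher information per observation is therefore at most $KV$.

By the convolution theorem, the limit law of any regular estimator of $F_0(t)$ is a convolution with a normal law of variance at least $V/K$. Since $V$ is arbitrary, the limit process cannot be tight in $\ell^\infty(0,\infty)$. ∎

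## Proof of Proposition 3.2

With positive probability, no observation is censored and some $c$ satisfies $\max_iX_i<c<\min_iX_i'$. Let $\tilde F$ be the distribution proportional to $te^{\theta t}dF(t)$. Then
$$L=\prod_iF\{X_i\}\prod_i\frac{\tilde F\{X_i'\}}{X_i'}\le n_0^{-n_0}n_1^{-n_1}\prod_i\frac1{X_i'}.$$
Equality would force $F$ to be concentrated on the RC times, which makes $L=0$. On the other hand, give $F$ masses proportional to $1$ at each $X_i$ and to $e^{-\theta(X_i'-c)}/X_i'$ at each $X_i'$. As $\theta\to\infty$, $L$ approaches the bound. Hence there is no maximizer.

Also with positive probability, every RC observation is censored before the smallest LBRC time. The RC factor of $L$ then equals one, and $L$ depends only on $F^\theta$. For each $\theta$, this distribution ranges over all distributions on $\mathcal T$. Hence $\max_FL(\theta,F)$ does not depend on $\theta$. ∎
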